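# Non-Borel Optimal Values and the Limits of Direct Transcription for Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuenhofen's convergence proof for direct transcription from July 2018 bounds the objective error from one side only. We show that no method can guarantee convergence from both sides on all polynomial problems.

We construct one linear time-invariant control problem with 18 states, linear constraints and finitely many binary controls. Its optimal value is not a Borel function of the initial state, even on a compact set of initial states for which the minimizer exists and is unique. Hence no nested limits of Borel measurable approximations converge to this value on that set. Every lower semianalytic function from $[0,1]$ to $[0,1]$ occurs as a slice of the value function. For rational initial states, deciding whether the penalty-barrier method converges to the optimal value is $\Sigma^1_1$-complete.

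The construction also gives a switched linear system with a non-Borel reachable set, and a polynomial Lagrangian for which the boundary values that admit a minimizer form a non-Borel set.

## Contents

1. Introduction
2. Reformulation
3. Finite Element Method and Optimal Value
4. Conclusions

# 1 Introduction

## 1.1 Problem Statement

We use the problem format of [1] on $\Omega:=(0,1)$, with a parameter $\pi$ in the boundary conditions. The unknown is
$$x=(y,z)\in\mathcal X:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z},$$
and the problem reads
$$
\left\{\begin{aligned}
\min_{x}\quad &F(x):=\int_\Omega f(\dot y,y,z,t)\,dt\\
\text{subject to}\quad &b(y(0),y(1),\pi)=0,\\
&c(\dot y,y,z,t)=0,\quad z\ge0\quad\text{a.e. in }\Omega .
\end{aligned}\right\}\tag{OCP}
$$
Violation of the equations is measured by
$$r(x):=\int_\Omega\|c(\dot y,y,z,t)\|_2^2\,dt+\|b(y(0),y(1),\pi)\|_2^2 .$$

## 1.2 Assumptions

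1. **Polynomial data:** $f,c,b$ are polynomials with rational coefficients.
2. **Boundedness:** for a given integer $R\ge1$, we minimize over
$$\mathcal X_R:=\{x\in\mathcal X:\ \|y(0)\|_\infty\le R,\ \ \|\dot y(t)\|_\infty\le R,\ \ 0\le z(t)\le R\ \text{ a.e.}\}.$$

On the arguments that can occur, the data are then bounded and Lipschitz-continuous, as required in [1].

**Remark: Terminology** A set is *analytic* if it is a projection of a Borel set. A function $g$ is *lower semianalytic* if all sets $\{g<a\}$ are analytic. This class contains every Borel function.

A set of integers is *arithmetical* if it is defined by a decidable condition preceded by finitely many quantifiers over integers. It is $\Sigma^1_1$ if one existential quantifier over integer sequences is allowed in front. A *tree* is a set of finite sequences that is closed under taking initial segments.

We use three classical facts.

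- **(F1)** Analytic sets are closed under continuous preimages and under countable unions and intersections. For a finite set $D$ and an analytic $S\subset D^{\mathbb N}$, there is a tree on $D\times\mathbb N$ whose infinite branches project exactly onto $S$ [14, §§14, 25].
- **(F2)** In the compact space of trees on $\mathbb N$, the trees with an infinite branch form an analytic set that is not Borel [14, §27].
- **(F3)** There is a uniformly computable sequence of trees $T_e$ on $\mathbb N$ such that $I:=\{e: T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. That is, $I$ is $\Sigma^1_1$ and every $\Sigma^1_1$ set reduces computably to it. In particular, $I$ is not arithmetical [15, Ch. 16].

## 1.3 Numerical Goal

Two values belong to (OCP):
$$V(\pi):=\inf\{F(x):x\in\mathcal X_R,\ r(x)=0\},$$
$$V_0(\pi):=\lim_{\varepsilon\downarrow0}\ \inf\{F(x):x\in\mathcal X_R,\ r(x)\le\varepsilon\}.$$
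Here $\inf\emptyset=+\infty$, and $V_0\le V$.

The theory of [1, 2] drives $r(x_h)$ and $\max\{F(x_h)-V,0\}$ to zero. It leaves open whether $F(x_h)\to V$. In fact the penalty-barrier method converges to $V_0$ (Proposition 3.1).

Under Filippov's convexity condition the two values agree [3]. Without convexity they may differ, and the occurrence of such gaps has been studied through optimality conditions [4]. One may therefore hope for a better method, perhaps with further regularization parameters, that converges to $V$ whenever a minimizer exists. Failing that, one may hope for a test of whether $V_0=V$.

The following theorem rules out both.

**Theorem 1.1** (Universal Problem). *There is a time-invariant instance of (OCP), with $n_y=18$ and $\pi=(p,s)\in\mathbb R^2$, in which $f$ and $b$ are affine and $c$ is affine except for equations $z_i(1-z_i)=0$. The parameter enters only the initial state. The instance has these properties.*

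*(i) For each lower semianalytic $g:[0,1]\to[0,1]$ there is a $p$ such that, for all $s\in[0,1]$, a minimizer exists and*
$$V(p,s)=g(s),\qquad V_0(p,s)=0.$$

*(ii) There is a compact set $\Pi\subset\mathbb R$ such that, for each $p\in\Pi$, the problem with $\pi=(p,0)$ has exactly one minimizer, and $V(p,0)\in[0,\frac12)\cup\{1\}$. The set $\{p\in\Pi:V(p,0)<\frac12\}$ is not Borel.*

*(iii) There is a computable sequence of rationals $p_e$ such that the problem with $\pi=(p_e,0)$ has exactly one minimizer. Its value is less than $\frac12$ for $e\in I$ and equals $1$ for $e\notin I$.*

*(iv) There is a computable sequence of rationals $p'_e$ such that the problem with $\pi=(p'_e,0)$ has a minimizer, and $V_0(p'_e,0)=V(p'_e,0)$ holds exactly for $e\in I$.*

This is the worst behaviour possible, because $V$ is lower semianalytic for every instance (Proposition 3.2).

A numerical method provides approximations $\Phi_{k_1,\dots,k_N}(\pi)$. The indices select a mesh, a penalty parameter, a barrier parameter, and so on. The method's answer is the nested limit
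$$\Phi:=\lim_{k_1\to\infty}\cdots\lim_{k_N\to\infty}\Phi_{k_1,\dots,k_N}.\tag{1}$$
Approximations built from finitely many arithmetic operations and comparisons are Borel functions of $\pi$. They remain so if exact global minimization of polynomial programs is allowed as well.

**Corollary 1.2** (No Convergent Method). *Consider the problem of Theorem 1.1, and any $N$.*

*(a) If the approximations are Borel and the limits (1) exist on $\Pi\times\{0\}$, then $|\Phi-V|\ge\frac14$ at some point of this set.*

*(b) If $\Phi_{k_1,\dots,k_N}(p_e,0)$ is a computable rational function of $(k_1,\dots,k_N,e)$ and the limits exist, then $|\Phi(p_e,0)-V(p_e,0)|\ge\frac14$ for some $e$.*

*(c) No Borel map assigns to every $p\in\Pi$ an exactly feasible point with $F<V(p,0)+\frac12$.*

So the tolerance notion of [1] cannot be strengthened to two-sided accuracy or to exact feasibility. This remains true under the uniqueness assumption that [1] removed.

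The construction also applies to two classical problems without path constraints.

**Theorem 1.3** (Existence and Reachability).

*(a) There is a polynomial $\Lambda\ge0$ on $\mathbb R^{17}\times\mathbb R^{17}$, with integer coefficients and superlinear growth in its second argument, with this property. The set of $Y^0$ for which*
$$\int_0^1\Lambda(Y,\dot Y)\,dt,\qquad Y(0)=Y^0,\quad Y(1)=0,$$
*has an absolutely continuous minimizer is not Borel.*

*(b) There are finitely many strictly lower triangular matrices $M_i\in\mathbb Z^{172\times172}$ with this property. The set of points that $\dot Z=M_{i(t)}Z$ reaches at time $1$ from $Z(0)=(1,0,\dots,0)$, under measurable switching $i(\cdot)$, is not Borel.*

*In both cases there is a computable sequence of rational points whose $e$-th member lies in the set exactly when $e\in I$.*

In (b), the reachable set is compact if convex combinations of the $M_i$ are allowed. It is a countable union of compact sets if only finitely many switches are allowed.

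**Remark: Earlier Work** Łojasiewicz and Sussmann [5] gave reachable sets and value functions that are not subanalytic. Non-Borel values are known in dynamic programming with arbitrary Borel data [6], which motivates the use of lower semianalytic functions in [7]. We know of no earlier non-Borel example with polynomial data in finite dimension and on a finite horizon. Counting nested limits is the viewpoint of the solvability complexity index [13].

Several of our tools are borrowed. The storage of a tape in the digits of real numbers is from Moore [8]. Simulation by piecewise constant velocities is from Asarin, Maler and Pnueli [9]. Asarin and Maler [10] and Bournez [11] used infinitely many steps in finite time to recognize arithmetical and hyperarithmetical sets. That nondeterminism with an "infinitely often" condition is $\Sigma^1_1$-complete is classical, see Harel [12].

Our contribution is to enforce such a condition by closed linear constraints alone. The mechanism is that of the Bolza–Young zigzag: a point that must keep moving can circle a triangle of any positive size, but not one of size zero.

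## 1.4 Outline

Section 2 turns computations into trajectories of a system with finitely many constant velocities. Section 3 identifies the limit of the Finite Element solutions and then proves the results above.

# 2 Reformulation

We pass from programs to a stack machine, from the machine to orbits of affine relations, and from orbits to trajectories. Each passage is a bijection, which is what yields uniqueness of the minimizer.

## 2.1 Machine Form

Let $D:=\{0,1\}^2$. A *program* is a deterministic oracle Turing program with two additional commands: guess a bit, and print an element of $D$. For a given oracle $\alpha\in\{0,1\}^{\mathbb N}$, an execution is determined by its guesses.

An execution is *productive* if it prints an infinite sequence $d_1,d_2,\dots$. Its *output* is then
$$\sum_{k\ge1}2^{-k}d_k\in[0,1]^2 .$$

A *machine* is a finite directed graph without parallel edges. It acts on two stacks, each an infinite sequence of bits. Every edge carries one of these operations:

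- skip;
- push a given bit on a given stack;
- pop a given bit from a given stack, which is permitted only if that bit is on top;
- print a given $d\in D$.

The start vertex has no incoming edge and exactly one outgoing edge. This *start edge* carries a skip.

A *run on the tape* $\beta\in\{0,1\}^{\mathbb N}$ is an infinite path from the start vertex in which all pops are permitted, when the stacks initially hold $000\dots$ and $\beta$. Productivity and output are defined as for programs.

Two stacks can simulate a Turing machine [16]. We apply this to a universal machine and keep the unread part of the oracle below an end marker on the second stack. A guess is a fork into two skip edges, and the simulation is otherwise deterministic. After the start edge we add a branch into a skip loop. This gives one machine, fixed from now on, with two properties.

- **(U1)** The productive runs on the tape $1^e0\alpha$ correspond bijectively, with equal outputs, to the productive executions of the $e$-th program with oracle $\alpha$.
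- **(U2)** On every tape there is a run that never prints.

The *code* of a bit sequence is
$$\langle\beta\rangle:=\sum_{k\ge1}20^{1-k}\beta_k\in[0,\tfrac{20}{19}].$$
This map is continuous and injective. For a code $p=\langle\beta\rangle$ and $\xi\in\mathbb R^2$, let $\operatorname{Run}(p,\xi)$ be the set of productive runs on $\beta$ with output $\xi$.

For a sequence $u=(u_1,u_2,\dots)$ of nonnegative integers, let $\gamma(u)\in[0,\frac12)$ be the number with binary digits
$$0\ 1^{u_1}\,0\ 1^{u_2}\,0\ \dots$$
These digits contain infinitely many zeros, so $\gamma$ is strictly increasing for the lexicographic order.

We call a code *adapted* to a tree $T$ on $\mathbb N$ if its productive runs are exactly the following: one run with output $(0,1)$, and, for each infinite branch $u$ of $T$, one run with output $(0,\gamma(u))$.

**Lemma 2.1** (Programs).

*(a) For each analytic $E\subset[0,1]^2$ there is a code $p$ with $\{\xi:\operatorname{Run}(p,\xi)\ne\emptyset\}=E$.*

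*(b) There is a continuous injection $T\mapsto p(T)$ from trees to codes such that $p(T)$ is adapted to $T$. There is also a computable sequence of rational codes $p_e$ adapted to $T_e$.*

*(c) There is a computable sequence of rational codes $p'_e$ whose set of outputs is $\{(0,0),(0,1)\}$ for $e\in I$ and $\{(0,1)\}$ for $e\notin I$.*

Proof: Integers are guessed in unary, and nothing is printed during such a guess. A failed test leads into a silent loop. Thus neither an endless guess nor a failed test is productive.

(a) The digit sequences with sum in $E$ form an analytic subset of $D^{\mathbb N}$. Let the oracle list a tree for this set, as in (F1). In round $k$, the program guesses $(d_k,u_k)$, tests whether the guesses so far form a node of the tree, and prints $d_k$.

(b) The program first guesses a bit. If the bit is $1$, it prints $(0,1)$ forever. Otherwise it prints $(0,0)$ and proceeds in rounds. In round $k$ it guesses $u_k$ and tests whether $(u_1,\dots,u_k)\in T$. It then prints $(0,1)$ exactly $u_k$ times, and $(0,0)$ once.

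For $p(T)$, the oracle is the characteristic sequence of $T$. For $p_e$, we build the decision procedure of $T_e$ into the program and use the zero oracle. The tape then has finitely many ones and is computable from $e$.

(c) Use the program for $p_e$, but print only $(0,0)$ in each round. □

## 2.2 Orbit Form

Label the vertices of the machine with distinct rationals in $[0,1]$, the start vertex with $0$. A *configuration* is a vector
$$X=(q,\ell_1,\ell_2,\xi,\theta)\in\mathbb R^6,\qquad \xi\in\mathbb R^2 .$$

For each edge $\eta$ we define an affine subspace $\mathcal A_\eta$ of pairs $(X,X')$ by the following equations.

- The coordinates $q$ and $q'$ are the labels of the tail and the head of $\eta$.
- Pushing $a$ on stack $\nu$ gives $\ell_\nu'=a+\ell_\nu/20$.
- Popping $a$ from stack $\nu$ gives $\ell'_\nu=20(\ell_\nu-a)$.
- Printing $d$ gives $\xi'=2\xi-d$.
- Those of $\ell_1,\ell_2,\xi$ that the operation does not affect stay unchanged.
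- On a printing edge, $\theta=1$ and $\theta'$ is free. On the start edge, both are free. On all other edges, $\theta'=2\theta$.

An *admissible orbit from* $(p,\xi)$ is a sequence $X_0,X_1,\dots$ such that $X_0=(0,0,p,\xi,0)$ and, for all $k\ge0$,
$$(X_k,X_{k+1})\in\mathcal A_{\eta_k}\ \text{ for some edge }\eta_k,\qquad \|X_k\|_\infty\le16,\qquad\theta_{k+1}\ne0 .$$
The orbit determines the edges $\eta_k$, since there are no parallel edges.

The next lemma shows that boundedness enforces correct execution, and that $\theta_k\neq0$ enforces productivity.

**Lemma 2.2** (Orbits). *Let $p$ be a code and $\xi\in\mathbb R^2$. The map $(X_k)\mapsto(\eta_k)$ is a bijection from the admissible orbits from $(p,\xi)$ onto $\operatorname{Run}(p,\xi)$. Every admissible orbit lies in $[0,2]^6$, and $1/\theta_k$ is an integer for $k\ge1$.*

Proof: Take an admissible orbit. We show by induction that $\ell_1,\ell_2$ are the codes of the current stacks and that all pops are permitted. Only a pop needs an argument. If $a$ is popped from the stack $a_1\beta$, the new coordinate is
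$$20(a_1-a)+\langle\beta\rangle .$$
For $a\ne a_1$ its modulus is at least $20-\frac{20}{19}>16$, which is excluded. Hence $(\eta_k)$ is a run.

If this run printed only finitely often, then $\theta_{k+1}=2\theta_k$ for all large $k$. Boundedness would force $\theta_k=0$, which is excluded. So the run is productive.

After $j$ prints, the $\xi$-coordinate equals
$$2^j\Big(\xi-\sum_{i\le j}2^{-i}d_i\Big).$$
This is bounded, so $\xi$ is the output, and the coordinate lies in $[0,1]^2$.

Finally, let $k\ge1$ and let $k'\ge k$ be the next printing step. Then $\theta_k=2^{k-k'}$. Thus the run determines the orbit. Conversely, these formulas define an admissible orbit for every run in $\operatorname{Run}(p,\xi)$. □

## 2.3 Trajectory Form

The continuous state is
$$Y=(\sigma,\kappa,A,B,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^6\times\mathbb R^6\times\mathbb R^2=\mathbb R^{17}.$$
The pair $(\sigma,\kappa)$ is a clock, $A$ and $B$ hold configurations, and $w$ tests whether $\theta\ne0$.

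We define finitely many *modes* $i$. Each consists of a velocity $v_i\in\mathbb Z^{17}$ and homogeneous linear constraints $L_iY=0$ with integer coefficients. A *trajectory* is a Lipschitz function $Y$ on $[0,1]$, together with a measurable $i(\cdot)$ defined up to null sets, such that
$$\dot Y(t)=v_{i(t)},\qquad L_{i(t)}Y(t)=0\qquad\text{a.e.}$$

Every mode has a *phase* $\varphi\in\mathbb Z/4$. Put
$$n_0=(1,0),\quad n_1=(0,1),\quad n_2=(-1,0),\quad n_3=(0,-1).$$
All modes of phase $\varphi$ have the clock velocity and clock constraint
$$\dot\sigma=-1,\qquad\dot\kappa=-n_\varphi+3n_{\varphi+1},\qquad \kappa\cdot n_\varphi=\sigma .$$
In phases $0,2,3$ we also impose $w=0$. Velocities not listed below are zero.

**Phase 0 (write $B$).** There is one mode for each $\mu\in\{\pm1\}^6$. It has $\dot B=16\mu$ and the constraints
$$B_j-A_j=8(\sigma+\kappa_2)\qquad\text{for all } j \text{ with }\mu_j=+1 .$$

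**Phase 1 (test).** There is one mode for each edge $\eta$ and each of three *sides*. Write $\mathcal A_\eta$ as $G_\eta(X,X')=g_\eta$, with a linear map $G_\eta$. The mode has the constraint
$$G_\eta(A,16B)=(3\sigma-\kappa_1)\,g_\eta .$$
With $\vartheta:=B_6$, the side adds one of the following rules:
$$
\begin{array}{ll}
\dot w=(2,0),& w_2=0;\\
\dot w=(-1,1),& w_1+w_2=\vartheta;\\
\dot w=(0,-2),& w_1=0 .
\end{array}\tag{2}
$$

**Phase 2 (write $A$).** There is one mode for each $\mu\in\{\pm1\}^6$. It has $\dot A=16\mu$ and the constraints
$$A_j-B_j=4(\sigma+\kappa_2)\qquad\text{for all } j \text{ with }\mu_j=-1 .$$

**Phase 3 (compare).** There is one mode, with the constraint $A=B$.

With $X_0=(0,0,p,\xi,0)$, the boundary conditions are
$$Y(0)=Y^0(p,\xi):=\big(1,(1,-1),X_0,X_0,0\big),\qquad Y(1)=0 .\tag{3}$$
All velocities satisfy $\|v_i\|_\infty\le16$. Hence (3) implies
$$\|Y(t)\|_\infty\le16(1-t).\tag{4}$$

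The next two lemmas use a common observation. Suppose a Lipschitz curve lies, at almost every time, in one of finitely many closed sets and has the velocity assigned to that set. By continuity it lies in their union at all times. On an interval where it never lies in two of the sets, connectedness keeps it in a single set. There its velocity is constant.

Put $t_j:=1-2^{-j}$.

**Lemma 2.3** (Clock). *Every trajectory with (3) is in phase $j \bmod 4$ almost everywhere on $(t_j,t_{j+1})$. Its clock satisfies $\sigma(t)=1-t$ and*
$$\kappa(t_j)=2^{-j}(n_j-n_{j+1}).$$

Proof: Clearly $\sigma=1-t$. For $\sigma>0$, two of the planes $P_\varphi:=\{\kappa\cdot n_\varphi=\sigma\}$ meet only in the *corners*
$$\kappa=\sigma(n_\varphi+n_{\varphi+1}).$$
Let $\mathcal C\subset[0,1)$ be the set of corner times. It is relatively closed and contains $0$. It is a null set, because almost everywhere on $\mathcal C$ the derivative $\dot\kappa$ has the form $-(n_\varphi+n_{\varphi+1})$, which is the velocity of no mode.

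Let $(a,a')$ be a component of $[0,1)\setminus\mathcal C$. On it, the clock stays in one plane $P_\varphi$, and $\kappa\cdot n_{\varphi+1}$ grows at rate $3$. At time $a$ this coordinate is $\pm\sigma(a)$.

If the sign is $+$, no further corner is reached and $\kappa(1)\ne0$, contrary to (3). So the sign is $-$. The next corner is then $\sigma(n_\varphi+n_{\varphi+1})$, and it is reached at
$$a'=a+\tfrac12\sigma(a).$$

It follows that only finitely many components meet any $[0,1-\delta]$. As $\mathcal C$ is a null set, the components adjoin each other. The claim follows by induction from $\kappa(0)=n_0-n_1$. □

**Lemma 2.4** (Triangle). *Let $\vartheta\ge0$ and let $J$ be a compact interval of positive length. Consider Lipschitz curves $w$ on $J$ that vanish at both ends and obey one of the rules (2) at almost every time.*

*For $\vartheta=0$ there is no such curve. If $\vartheta>0$ and $|J|/(2\vartheta)$ is an integer, there is exactly one.*

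Proof: The three lines in (2) meet only in the corners $(0,0)$, $(\vartheta,0)$, $(0,\vartheta)$. The corner times form a closed set that contains both ends of $J$. It is a null set, since $\dot w\ne0$ almost everywhere. On each complementary interval, $w$ moves from a corner to a corner with a constant nonzero velocity.

For $\vartheta=0$ the corners coincide, so no such interval exists. Then $J$ would be a null set, which is false.

For $\vartheta>0$, each such interval traverses one side of the triangle in its prescribed direction. The three sides take the times $\vartheta/2$, $\vartheta$, $\vartheta/2$. So there are finitely many intervals, they adjoin, and $w$ circles the triangle with period $2\vartheta$. This motion has all required properties. □

We can now identify the trajectories.

**Theorem 2.5** (Trajectories). *Let $p$ be a code.*

*(a) For each $\xi\in\mathbb R^2$, the trajectories with (3) are in bijection with $\operatorname{Run}(p,\xi)$.*

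*(b) For each $\xi\in[0,1]^2$ and $\delta>0$, there are a Lipschitz $Y$ with (3) and a measurable $i(\cdot)$ such that*
$$\dot Y=v_{i(t)},\qquad\|L_{i(t)}Y\|_\infty\le\delta\qquad\text{a.e.}$$

Proof: Put $\lambda_k:=16^{-k}$. By Lemma 2.3, the interval $[t_{4k},t_{4k+4}]$ consists of the four phases. Their lengths are
$$\lambda_k/2,\quad\lambda_k/4,\quad\lambda_k/8,\quad\lambda_k/16 .$$
The lemma also gives
$$
\begin{aligned}
8(\sigma+\kappa_2)&=16(t-t_{4k})&&\text{in phase }0,\\
3\sigma-\kappa_1&=\lambda_k&&\text{in phase }1,\\
4(\sigma+\kappa_2)&=16(t_{4k+3}-t)&&\text{in phase }2 .
\end{aligned}
$$

*A trajectory yields an admissible orbit.* We have $A(t_{4k})=B(t_{4k})$, by (3) for $k=0$ and by phase 3 for $k\ge1$. Define
$$X_k:=A(t_{4k})/\lambda_k .$$
By (4), $\|X_k\|_\infty\le16$.

The register $A$ is constant in phases 0 and 1, and $B$ is constant in phases 1, 2 and 3. So during phase 1,
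$$A=\lambda_kX_k,\qquad 16B=\lambda_kX_{k+1}.$$
The constraint of phase 1 therefore says that $(X_k,X_{k+1})\in\mathcal A_\eta$ for some edge $\eta$.

At both ends of phase 1 we have $w=0$, and in between $\vartheta=\lambda_k\theta_{k+1}/16$. Lemma 2.4 gives $\theta_{k+1}\ne0$. Hence the orbit is admissible.

*An admissible orbit comes from exactly one trajectory.* The clock is fixed by Lemma 2.3. The orbit fixes $A$ and $B$ at all times $t_j$. By Lemma 2.2 it lies in $[0,2]^6$, so each coordinate has to change by at most $2\lambda_k$ in its writing phase.

In phase 0, consider
$$\psi:=B_j-A_j-16(t-t_{4k}).$$
It starts at $0$. Its slope is $0$ or $-32$, and slope $0$ is allowed only where $\psi=0$. Therefore $\psi=-32(t-t^*)_+$ for some $t^*$. This realizes each change of $B_j$ in $[-8\lambda_k,8\lambda_k]$ in exactly one way.

In phase 2, consider
$$\psi:=A_j-B_j-16(t_{4k+3}-t).$$
It ends at $0$. Its slope is $32$ or $0$, and again slope $0$ is allowed only where $\psi=0$. Therefore $\psi=-32(t^*-t)_+$. This realizes each change of $A_j$ in $[-2\lambda_k,2\lambda_k]$ in exactly one way.

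In phase 1, the ratio of the length $\lambda_k/4$ to $2\vartheta$ is $2/\theta_{k+1}$, an integer. So Lemma 2.4 provides exactly one $w$.

The resulting $Y$ is Lipschitz and is $\mathcal O(\lambda_k)$ on $[t_{4k},t_{4k+4}]$. It thus extends by $Y(1)=0$. The mode is determined almost everywhere, because $\dot Y$ determines the phase, $\mu$ and the side, while the orbit determines the edge. Together with Lemma 2.2, this proves (a).

*Approximate trajectories.* Take the silent run of (U2). Follow its configurations with constant $\xi$ and with $\theta_k=0$ for all $k$. They lie in $[0,2]^6$ and satisfy the equations of the spaces $\mathcal A_{\eta_k}$.

Construct the clock and the registers as above. In phase 1, let $w$ circle a triangle of size $2^{-N}\lambda_k/16$. The only violated constraint is $w_1+w_2=B_6$, and the violation is at most $2^{-N}$. Taking $N$ large proves (b). □

# 3 Finite Element Method and Optimal Value

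We first determine, for every instance of (OCP), what the method of [1] computes and how complicated $V$ can be. We then turn to the universal problem.

## 3.1 Convergence

Let $\mathcal X_h$ consist of continuous piecewise linear $y$ and piecewise constant $z$ on a uniform mesh of width $h$. Let $x_h$ minimize
$$F(x)+\frac{r(x)}{2\omega}-\tau\sum_j\int_\Omega\log z_j\,dt$$
over the compact set of all $x\in\mathcal X_h\cap\mathcal X_R$ with $z\ge\tau$.

The following estimate uses a standard sampling argument. We include it for comparison with Corollary 1.2.

**Proposition 3.1** (Limit of the Method). *Let $V_0(\pi)<\infty$, and choose $\omega=h^{1/4}$ and $\tau=h$. Then, with $C$ independent of $h$,*
$$F(x_h)\le V_0(\pi)+Ch^{1/4},\qquad r(x_h)\le Ch^{1/4},\qquad \lim_{h\to0}F(x_h)=V_0(\pi).$$

Proof: Put $F_\omega:=F+r/(2\omega)$. The definition of $V_0$ gives $\inf_{\mathcal X_R}F_\omega\le V_0$.

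Fix $x\in\mathcal X_R$. In each mesh interval draw an independent uniform time, and hold the value of $(\dot y,z)$ at this time on the whole interval. With the initial value $y(0)$, this defines $\tilde x\in\mathcal X_h\cap\mathcal X_R$.

At the nodes, $\tilde y-y$ is a sum of independent centred terms of size $\mathcal O(h)$. Doob's inequality gives
$$\mathbb E\|\tilde y-y\|_{L^\infty}\le Ch^{1/2}.$$
Sampling the integrand of $F_\omega(x)$ at the same times is unbiased. This integrand and the boundary term have Lipschitz constants $\mathcal O(1/\omega)$. Hence
$$\mathbb E\,F_\omega(\tilde x)\le F_\omega(x)+Ch^{1/2}/\omega .$$

Replacing $\tilde z$ by $\max\{\tilde z,\tau\}$ costs $\mathcal O(\tau/\omega)$. On the discrete set, the barrier term is $\mathcal O(\tau(1+|\log\tau|))$. Altogether,
$$F_\omega(x_h)\le V_0+Ch^{1/4}.$$
Since $F$ is bounded on $\mathcal X_R$, both estimates follow. Finally, $r(x_h)\to0$ implies $\liminf F(x_h)\ge V_0$. □

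## 3.2 Optimality

The next proposition is the upper bound that Theorem 1.1 attains.

**Proposition 3.2** (Upper Bound). *For every instance of (OCP), the function $V$ is lower semianalytic. For every computable sequence of rational parameters $\pi_e$ and every rational $a$, the set $\{e:V(\pi_e)<a\}$ is $\Sigma^1_1$.*

Proof: The set $\mathcal X_R$ is closed in a separable Hilbert space, and $F,r$ are continuous on it, jointly with $\pi$. So $\{V<a\}$ is the projection of the Borel set
$$\{(\pi,x):\ r(x)=0,\ F(x)<a\}.$$

Each $x\in\mathcal X_R$ can be described by a sequence of rational Finite Element functions in $\mathcal X_R$ whose $k$-th member is within $2^{-k}$ of $x$. On these functions, $F$ and $r$ are computable. Hence the condition "$r(x)=0$ and $F(x)<a$" is arithmetical in the describing sequence. □

**Proof of Theorem 1.1:** Choose an integer $K\ge16$ such that $\|L_iY\|_\infty\le K$ for all $i$ whenever $\|Y\|_\infty\le16$. Put $R:=2K$.

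The state is $y=(Y,\gamma)\in\mathbb R^{18}$. The nonnegative controls are a scalar $z_0$ and, for each mode $i$, a scalar $z_i$ and slack vectors $z_i^\pm$. With $\mathbf 1$ a vector of ones, the problem is
$$
\left\{\begin{aligned}
\min\quad&\int_\Omega z_0\,dt\\
\text{subject to}\quad&Y(0)=Y^0\big(p,(s,\gamma(0))\big),\qquad Y(1)=0,\\
&\dot Y=\sum_iz_iv_i,\qquad\dot\gamma=0,\qquad z_0=\gamma,\\
&\sum_iz_i=1,\qquad z_i(1-z_i)=0,\\
&z_i^\pm\pm L_iY=K(1-z_i)\mathbf 1 .
\end{aligned}\right\}
$$
The sums run over the modes.

At almost every time exactly one $z_i$ equals $1$. For this mode, the last line and $z_i^\pm\ge0$ force $L_iY=0$. For the other modes, the last line merely defines slacks, and these lie in $[0,R]$ by (4).

Let $p$ be a code. By Theorem 2.5(a), the feasible points are in bijection with the productive runs whose output has the form $(s,\gamma)$. The objective value of such a point is $\gamma$. All these points lie in $\mathcal X_R$.

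For $s\in[0,1]$, apply Theorem 2.5(b) with $\xi=(s,0)$, and set the slacks of the active mode to zero. This gives points of $\mathcal X_R$ with $F=0$ and $r=\mathcal O(\delta^2)$. Since $F\ge0$ on $\mathcal X_R$, we conclude that
$$V_0(p,s)=0\qquad\text{for every code }p\text{ and every }s\in[0,1].\tag{5}$$

(i) The epigraph $E:=\{(s,\gamma)\in[0,1]^2:\gamma\ge g(s)\}$ is analytic, because
$$E=\bigcap_{a\in\mathbb Q}\big(\{\gamma\ge a\}\cup\{g(s)<a\}\big),$$
with all sets taken within $[0,1]^2$. Take $p$ from Lemma 2.1(a). The feasible objective values then fill the interval $[g(s),1]$. Together with (5), this proves (i).

(ii) Let $p$ be adapted to a tree $T$, and let $s=0$. If $T$ has no infinite branch, there is exactly one feasible point, and its value is $1$.

Otherwise $T$ has a lexicographically least infinite branch $u^*$. It is obtained by choosing, at each level, the least successor that lies on an infinite branch. Since $u\mapsto\gamma(u)$ is strictly increasing, the run belonging to $u^*$ gives the only minimizer. Its value is $\gamma(u^*)<\frac12$.

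Let $\Pi$ be the image of the map $T\mapsto p(T)$. This map is a homeomorphism of compact spaces, so (F2) proves (ii).

(iii) Apply the same argument to the codes $p_e$.

(iv) By Lemma 2.1(c), the value $V(p'_e,0)$ is attained. It equals $0$ for $e\in I$ and $1$ otherwise. Now use (5). □

**Proof of Corollary 1.2:** Put $S:=\{p\in\Pi:V(p,0)<\frac12\}$.

(a) Pointwise limits of Borel functions are Borel, so $\Phi$ is Borel. If $|\Phi-V|<\frac14$ held everywhere, then
$$S=\{p\in\Pi:\Phi(p,0)<\tfrac34\}$$
would be Borel.

(b) Each limit adds finitely many integer quantifiers. So the set $\{e:\Phi(p_e,0)<\frac34\}$ is arithmetical. If all errors were below $\frac14$, this set would equal $I$, contrary to (F3).

(c) For such a map $p\mapsto x(p)$, the set $S=\{p\in\Pi:F(x(p))<1\}$ would be Borel. □

**Remark: Convergence of States** The last component of the optimal state is the constant $V$. Corollary 1.2(a) thus also excludes Borel methods whose states converge uniformly to the optimal state for all $p\in\Pi$.

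## 3.3 Existence and Reachability

**Proof of Theorem 1.3:** Fix an analytic set $E\subset[0,1]^2$ that is not Borel, and take its code $p$ from Lemma 2.1(a).

(a) Put
$$\Lambda(Y,v):=\prod_i\big(\|v-v_i\|_2^2+\|L_iY\|_2^2\big).$$
This polynomial is at least $\prod_i\|v-v_i\|_2^2$, so it grows superlinearly in $v$.

Let $Y^0=Y^0(p,\xi)$ with $\xi\in[0,1]^2$. By Theorem 2.5(b), the infimum of the integral is $0$. An absolutely continuous curve attains it exactly when, at almost every time, one of the factors vanishes. Choosing the first such factor makes the curve a trajectory.

So, by Theorem 2.5(a), a minimizer exists exactly when $\xi\in E$. Since $\xi\mapsto Y^0(p,\xi)$ is continuous, the set of initial points with a minimizer is not Borel.

(b) Reverse time and accumulate the constraint violation:
$$\dot Y=-v_i,\qquad\dot\rho=\|L_iY\|_2^2,\qquad Y(0)=0,\qquad\rho(0)=0 .$$
In the $1+17+153+1=172$ coordinates
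$$Z=\big(1,\ Y,\ (Y_jY_k)_{j\le k},\ \rho\big),$$
this system is linear, with strictly lower triangular integer matrices.

The point given by $Y=Y^0(p,\xi)$ and $\rho=0$ is reached at time $1$ exactly when a trajectory with (3) exists. For $\xi\in[0,1]^2$ this means $\xi\in E$. The point depends continuously on $\xi$, so the reachable set is not Borel.

For the rational points, replace $(p,\xi)$ by $(p'_e,(0,0))$ in both arguments. □

# 4 Conclusions

For bounded polynomial problems that are feasible, the penalty-barrier method delivers tolerance-accurate solutions at an a priori rate, and its objective values converge to $V_0$. The exact value $V$ is of a different nature. Already for linear problems with binary controls and unique minimizers, it cannot be obtained by nested limits of Borel approximations. The one-sided optimality gap in [1] is therefore forced by the generality of the problem class.

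These are worst-case statements. The example relies on exact state constraints with no room for perturbation, and it has a large number of modes. We make no claim about generic problems, or about problems that satisfy a constraint qualification.

**Outlook** We have not tried to minimize the dimensions. It remains open how few states suffice for a non-Borel value, and whether two matrices suffice in Theorem 1.3(b).
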